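# Entropic Optimal Transport Saddle Points via a Tangent Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Gushchin, Kolesov, Korotin, Vetrov and Burnaev (NeurIPS 2023): every optimal pair of their maximin problem yields the Schrödinger Bridge. The proof consists of one application of Itô's formula and one derivative in a real parameter. It uses no duality theorem, relative entropy or change of measure, and it does not assume that the bridge exists. We also recover their corollary on entropic transport plans and their error bound, with the same constant. These two supplements additionally use standard forms of Girsanov's theorem.

## 1 Introduction

Entropic Neural Optimal Transport (ENOT) [9] computes a Schrödinger Bridge by replacing its terminal constraint with a Lagrange multiplier $\beta$. The method rests on [9, Theorem 4.1]: if $\beta^*$ solves the outer maximization, then *any* diffusion solving the inner minimization at $\beta^*$ is the bridge. The difficulty is feasibility. Only one of the two usual saddle point inequalities is assumed, so it is not evident that the diffusion ends at the target distribution. The original proof settles this by passing to static transport and invoking strong duality.

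**Contributions.** We prove feasibility directly (§4.1). Itô's formula gives an explicit expression for the inner minimum, which is differentiable in $\beta$. Every inner minimizer supplies a tangent line to this expression, and the slope of that line is the violation of the terminal constraint. At a maximum the slope is zero. We then prove the error bound of [9], again without citing a duality or existence theorem (§4.2).

## 2 Background

Fix $\epsilon>0$ and probability distributions $\mathbb P_0,\mathbb P_1$ on $\mathbb R^D$ with finite second moments. A *process* is a distribution $T$ on $C([0,1],\mathbb R^D)$. Under $T$, the law of $(X_0,X_1)$ is $\pi^T$ and the law of $X_1$ is $\pi_1^T$. Let $W_t$ be a standard Brownian motion. Let $W^\epsilon$ be the law of $X_0+\sqrt\epsilon W_t$, with $X_0\sim\mathbb P_0$ independent of $W$.

### 2.1 Entropic Optimal Transport (EOT)

Let $\Pi(\mathbb P_0,\mathbb P_1)$ be the set of couplings. The EOT plan solves
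$$\inf_{\pi\in\Pi(\mathbb P_0,\mathbb P_1)}\mathrm{KL}(\pi\|\pi^{W^\epsilon}).\tag{1}$$
The problem is also written with the objective $\int\frac12\|x-y\|^2d\pi-\epsilon H(\pi)$, where $H$ is differential entropy. That form requires $H(\mathbb P_0)$ to be finite, since otherwise it is identically $+\infty$. It then equals $\epsilon\,\mathrm{KL}(\pi\|\pi^{W^\epsilon})$ plus a constant, because $\pi^{W^\epsilon}(\cdot|x)=\mathcal N(x,\epsilon I)$.

### 2.2 Schrödinger Bridge (SB)

**General processes.** Let $\mathcal F(\mathbb P_0,\mathbb P_1)$ consist of the processes with $\pi^T\in\Pi(\mathbb P_0,\mathbb P_1)$. The SB problem is
$$\inf_{T\in\mathcal F(\mathbb P_0,\mathbb P_1)}\mathrm{KL}(T\|W^\epsilon).\tag{2}$$

**Dynamic problem (DSB).** Let $\mathcal D(\mathbb P_0)$ consist of the laws $T_f$ of solutions to
$$dX_t=f(X_t,t)\,dt+\sqrt\epsilon\,dW_t,\qquad X_0\sim\mathbb P_0,\tag{3}$$
with Borel drift $f$ and finite energy
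$$\mathcal E(T_f)=\frac1{2\epsilon}\,\mathbb E\int_0^1\|f(X_t,t)\|^2dt.$$
Those with $X_1\sim\mathbb P_1$ form the set $\mathcal D(\mathbb P_0,\mathbb P_1)$. The DSB problem is
$$\inf_{T_f\in\mathcal D(\mathbb P_0,\mathbb P_1)}\mathcal E(T_f).\tag{4}$$

**The Lagrangian.** Let $\mathcal C_{b,2}$ be the set of continuous $\beta:\mathbb R^D\to\mathbb R$ such that $u\|\cdot\|^2+v\le\beta\le w$ for some real $u,v,w$. For $\beta\in\mathcal C_{b,2}$ and $T_f\in\mathcal D(\mathbb P_0)$, put
$$\mathcal L(\beta,T_f)=\mathcal E(T_f)+\int\beta\,d\mathbb P_1-\int\beta\,d\pi_1^{T_f}.$$
Below, $\sup_\beta$ and $\inf_{T_f}$ range over these two classes, as in [9].

## 3 Related Work

**Arguments through duality.** The proof in [9, Appendix B] has eight auxiliary statements. It imports duality for weak transport costs [1, Theorem 1.3], the existence of the EOT plan, and the fact that Schrödinger Bridges are diffusions [12, Proposition 4.1]. It links the static and dynamic problems by disintegrating relative entropy. Choi and Choi [2] extend the formulation to unbalanced transport by Fenchel–Rockafellar duality. Duality for control with fixed marginals goes back to Mikami and Thieullen [14]. Nakano [17] recently rederived it using Sion's minimax theorem and tightness.

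**Arguments through the dual maximizer.** Obtaining a marginal constraint by varying an optimal potential is an old idea; see Gangbo [8]. Di Marino and Gerolin [5] solve the static Schrödinger system from the dual side for bounded costs. Mokrov et al. [16, Theorems 1–3] compute the static dual functional, its optimality gap and its gradient on compact spaces.

The closest precedent we know is Henry-Labordère [10, Proposition 2.2 and Corollary 2.9]. In dimension one, he builds a diffusion with a prescribed marginal from a maximizer, over integrable potentials, of the functional called $J$ below. His presentation combines first-order conditions with entropy projection, Girsanov's theorem and the Hamilton–Jacobi–Bellman equation.

## 4 Main Results

This section states the three results of [9] under their original numbers. The proofs are in Appendix B.

### 4.1 Saddle Point Reformulation via a Tangent Line

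**Theorem 4.1 (Optimal pairs solve DSB).** *Suppose that*
$$\beta^*\in\arg\max_\beta\,\inf_{T_f}\mathcal L(\beta,T_f),\qquad T_{f^*}\in\arg\min_{T_f}\mathcal L(\beta^*,T_f).$$
*Then $T_{f^*}$ belongs to $\mathcal D(\mathbb P_0,\mathbb P_1)$ and is the unique solution of (4).*

**Corollary 4.2 (Optimal pairs solve EOT).** *For such a pair, $\pi^{T_{f^*}}$ is the unique solution of (1), and $T_{f^*}$ is the unique solution of (2).*

The whole proof of Theorem 4.1 is in §B.1–B.2. Apart from elementary integration, it needs the heat kernel, local solvability of ODEs and Itô's formula.

**Relation to prior works.** Both ingredients are classical. Lemma B.1 is the logarithmic transform and completion of the square from stochastic control [6, 4], proved here for all of $\mathcal C_{b,2}$. The tangent line step is the envelope argument [15]. Our contribution is to show that these two suffice.

The known first-order approach of §3 already suggests a way around strong duality. One differentiates the dual functional and finds that a Gibbs measure has the correct marginal. One must then identify that measure with a finite-energy diffusion, convert energy into entropy, and match the diffusion with the given inner minimizer. The tangent line removes these identifications, because it applies to the given minimizer itself. We compute neither the law of that process nor the marginal of a Gibbs measure.

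### 4.2 Error Bounds via a Maximizing Sequence

Write $\mathcal L^*=\sup_\beta\inf_{T_f}\mathcal L(\beta,T_f)$ and $\rho_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Every process feasible for (4) has energy at least $\mathcal L^*$. Thus $\mathcal L^*<\infty$ whenever (4) has a solution.

**Theorem 4.3 (Duality gaps control the error).** *Let $\mathcal L^*<\infty$. Then (2) and (4) have the same unique solution $T_{f^*}$, and $\mathcal E(T_{f^*})=\mathcal L^*$. For $\hat\beta\in\mathcal C_{b,2}$ and $T_{\hat f}\in\mathcal D(\mathbb P_0)$, set*
$$\epsilon_1=\mathcal L(\hat\beta,T_{\hat f})-\inf_{T_f}\mathcal L(\hat\beta,T_f),\qquad \epsilon_2=\mathcal L^*-\inf_{T_f}\mathcal L(\hat\beta,T_f).$$
*Then*
$$\rho_{\rm TV}(\pi^{T_{\hat f}},\pi^{T_{f^*}})\le\rho_{\rm TV}(T_{\hat f},T_{f^*})\le\sqrt{\epsilon_1+\epsilon_2}.$$

**Relation to prior works.** In [9], existence and strong duality are taken from the literature. We derive them from Jensen's inequality by adapting the geometric-mixture argument of Csiszár and Matúš [3]. Finding the optimal drift as a limit along a maximizing sequence is an idea from [14, 13]. The last step, which writes both gaps as KL divergences and applies Pinsker's inequality, is that of [9].

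## 5 Illustration

The following example shows why Theorem 4.3 needs an argument beyond Theorem 4.1. Take $\mathbb P_0$ uniform on the unit ball and $\mathbb P_1=\mathcal N(0,2\epsilon I)$. By (11) below, $\mathcal L^*\le\mathrm{KL}(\mathbb P_0\times\mathbb P_1\|\pi^{W^\epsilon})<\infty$.

Suppose that an optimal $\beta^*$ exists. Its inner minimizer ends at $\mathbb P_1$ by Theorem 4.1, and has a bounded density with respect to $W^\epsilon$ by Lemma B.2. Hence $\mathbb P_1\le C\,\mathbb P_0*\mathcal N(0,\epsilon I)$ for some $C$, which is false in the tails. So the supremum can be finite without being attained in $\mathcal C_{b,2}$.

## 6 Discussion

**Potential impact.** The feasibility step uses only differentiability of the inner minimum along bounded perturbations of the potential. This gives a criterion for excluding infeasible optimal pairs in other maximin transport problems.

**Limitations.** The statements are those of [9]; what we simplify is the proof. As there, we need $\epsilon>0$, and we do not treat time discretization or the convergence of training.

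## References

[1] J. Backhoff-Veraguas, M. Beiglböck, G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. *Calc. Var. PDE* 58, 2019.

[2] J. Choi, J. Choi. Scalable simulation-free entropic unbalanced optimal transport. arXiv:2410.02656.

[3] I. Csiszár, F. Matúš. Information projections revisited. *IEEE Trans. Inform. Theory* 49, 2003.

[4] P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.* 23, 1991.

[5] S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. arXiv:1911.06850.

[6] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.

[7] H. Föllmer. Random fields and diffusion processes. *Lecture Notes in Math.* 1362, 1988.

[8] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Rational Mech. Anal.* 128, 1994.

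[9] N. Gushchin, A. Kolesov, A. Korotin, D. Vetrov, E. Burnaev. Entropic neural optimal transport via diffusion processes. *NeurIPS*, 2023. arXiv:2211.01156.

[10] P. Henry-Labordère. From (martingale) Schrödinger bridges to a new class of stochastic volatility models. arXiv:1904.04554.

[11] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012. arXiv:1101.3958.

[12] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. arXiv:1308.0215.

[13] T. Mikami. Stochastic optimal transport revisited. arXiv:2003.11811.

[14] T. Mikami, M. Thieullen. Duality theorem for the stochastic optimal control problem. *Stochastic Process. Appl.* 116, 2006.

[15] P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.

[16] P. Mokrov, A. Korotin, A. Kolesov, N. Gushchin, E. Burnaev. Energy-guided entropic neural optimal transport. *ICLR*, 2024. arXiv:2304.06094.

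[17] Y. Nakano. Inverse stochastic control via generalized Schrödinger problems. arXiv:2601.09210.

## Appendix A. Extended background: entropy and drifts

The following standard facts are **not used for Theorem 4.1**. Corollary 4.2 uses only the first.

**(F1) Energy formula** ([7]; see also [11, Theorem 2.3]). For $T_f\in\mathcal D(\mathbb P_0)$, we have $\mathrm{KL}(T_f\|W^\epsilon)=\mathcal E(T_f)$.

**(F2) Girsanov's theorem under finite entropy** [11, Theorems 2.1 and 2.3]. Let $T_g\in\mathcal D(\mathbb P_0)$ and $\mathrm{KL}(T\|T_g)<\infty$. On the canonical space there is an adapted process $b$ such that
$$\epsilon^{-1/2}\Big(X_t-X_0-\int_0^t\big(g(X_s,s)+b_s\big)\,ds\Big)$$
is a Brownian motion under $T$, and $\frac1{2\epsilon}\mathbb E_T\int_0^1\|b_t\|^2dt\le\mathrm{KL}(T\|T_g)$.

**(F3) Pinsker's inequality.** For probability measures $\mu,\nu$, we have $2\rho_{\rm TV}(\mu,\nu)^2\le\mathrm{KL}(\mu\|\nu)$.

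## Appendix B. Proofs

We solve the inner problem in §B.1 and deduce Theorem 4.1 in §B.2. Entropy enters in §B.3, which gives Corollary 4.2. Theorem 4.3 is proved in §B.4.

### B.1 The inner problem

For $\beta\in\mathcal C_{b,2}$ and $\xi\sim\mathcal N(0,I)$, define
$$V_\beta(x,t)=\log\mathbb E\,e^{\beta(x+\sqrt{\epsilon(1-t)}\,\xi)},\qquad J(\beta)=\int\beta\,d\mathbb P_1-\int V_\beta(\cdot,0)\,d\mathbb P_0,$$
and put $f_\beta=\epsilon\nabla V_\beta$ for $t<1$.

The function $e^{V_\beta}$ is the backward heat flow of the bounded, positive, continuous function $e^\beta$. Hence $V_\beta$ is continuous on $\mathbb R^D\times[0,1]$ and equals $\beta$ at $t=1$. For $t<1$ it is smooth and satisfies
$$\partial_tV_\beta+\tfrac\epsilon2\Delta V_\beta=-\tfrac\epsilon2\|\nabla V_\beta\|^2.\tag{5}$$
The bounds on $\beta$ and Jensen's inequality give, for some constant $C$,
$$-C(1+\|x\|^2)\le V_\beta(x,t)\le\sup\beta.\tag{6}$$
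In particular, $J(\beta)$ is finite.

**Lemma B.1 (Value of the inner problem).** *The functional $\mathcal L(\beta,\cdot)$ has a unique minimizer $T^\beta\in\mathcal D(\mathbb P_0)$, and its minimum is $J(\beta)$.*

*Proof.* Let $X$ solve (3), either with finite energy or with $f=f_\beta$ up to a possible explosion time. Put
$$\tau_n=(1-\tfrac1n)\wedge\inf\{t:\|X_t\|\ge n\}.$$
By Itô's formula and (5), with both drifts evaluated at $(X_t,t)$,
$$dV_\beta(X_t,t)=\frac{\|f\|^2-\|f-f_\beta\|^2}{2\epsilon}\,dt+\frac1{\sqrt\epsilon}\,f_\beta\cdot dW_t.$$
Since $f_\beta(X_t,t)$ is bounded for $t<\tau_n$, the stopped stochastic integral has mean zero. Therefore
$$\mathbb E\,V_\beta(X_{\tau_n},\tau_n)-\int V_\beta(\cdot,0)\,d\mathbb P_0=\frac1{2\epsilon}\,\mathbb E\int_0^{\tau_n}\big(\|f\|^2-\|f-f_\beta\|^2\big)dt.\tag{7}$$

First take $f=f_\beta$. Equation (3) is then a pathwise ODE for $X_t-\sqrt\epsilon W_t$, locally Lipschitz in space for $t<1$. It has a unique maximal solution, which is adapted and defined on $[0,\tau)$, where $\tau=\lim_n\tau_n\le1$. By (6), the left side of (7) is bounded above uniformly in $n$, so $\mathbb E\int_0^\tau\|f_\beta\|^2dt<\infty$. Thus $X_t$ almost surely has a finite limit as $t\uparrow\tau$. It follows that $\tau=1$ and that $X$ extends to $[0,1]$. Its law $T^\beta$ belongs to $\mathcal D(\mathbb P_0)$.

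Now take any $T_f\in\mathcal D(\mathbb P_0)$. By (3), $\sup_t\|X_t\|$ is square integrable. Let $n\to\infty$ in (7). On the left, use (6) and dominated convergence. On the right, use monotone convergence for each term; the first has a finite limit. Rearranging gives
$$\mathcal L(\beta,T_f)=J(\beta)+\frac1{2\epsilon}\,\mathbb E\int_0^1\|f-f_\beta\|^2dt.\tag{8}$$
The last term vanishes exactly when $X$ solves (3) with drift $f_\beta$, and the law of such a solution is $T^\beta$. ∎

### B.2 Proof of the main theorem

*Proof of Theorem 4.1.* Fix a bounded continuous $\varphi$. Then $\beta^*+s\varphi\in\mathcal C_{b,2}$ for every real $s$. Set
$$j(s)=J(\beta^*+s\varphi),\qquad \ell(s)=\mathcal L(\beta^*+s\varphi,T_{f^*}).$$
The function $\ell$ is affine. The function $j$ is differentiable, because $\partial_sV_{\beta^*+s\varphi}(x,0)$ is a weighted average of $\varphi$ and so is bounded by $\sup|\varphi|$.

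By Lemma B.1, optimality of $\beta^*$ implies that $j$ has a maximum at $0$. The lemma also gives $j\le\ell$, with equality at $0$ by optimality of $T_{f^*}$. Hence
$$0=j'(0)=\ell'(0)=\int\varphi\,d\mathbb P_1-\int\varphi\,d\pi_1^{T_{f^*}}.$$
Since $\varphi$ was arbitrary, $T_{f^*}\in\mathcal D(\mathbb P_0,\mathbb P_1)$. For every $T_f$ in this set,
$$\mathcal E(T_f)=\mathcal L(\beta^*,T_f)\ge\mathcal L(\beta^*,T_{f^*})=\mathcal E(T_{f^*}).$$
Equality forces $T_f=T_{f^*}$, by the uniqueness in Lemma B.1. ∎

### B.3 From energy to entropy

The next lemma contains the usual Gibbs identities; compare [9, Lemma B.5].

**Lemma B.2 (Gibbs form of the inner minimizer).** *The density of $T^\beta$ with respect to $W^\epsilon$ is $p_\beta=e^{\beta(X_1)-V_\beta(X_0,0)}$. Moreover,*
$$\mathcal L(\beta,T_f)=J(\beta)+\mathrm{KL}(T_f\|T^\beta)\qquad\text{for }T_f\in\mathcal D(\mathbb P_0),\tag{9}$$
$$\mathrm{KL}(T\|W^\epsilon)=J(\beta)+\mathrm{KL}(T\|T^\beta)\qquad\text{for }T\in\mathcal F(\mathbb P_0,\mathbb P_1),\tag{10}$$
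$$\mathrm{KL}(\pi\|\pi^{W^\epsilon})=J(\beta)+\mathrm{KL}(\pi\|\pi^{T^\beta})\qquad\text{for }\pi\in\Pi(\mathbb P_0,\mathbb P_1).\tag{11}$$

*Proof.* By the definition of $V_\beta$, the measure $G=p_\beta W^\epsilon$ is a probability equivalent to $W^\epsilon$. Let $T$ start at $\mathbb P_0$ and satisfy $\mathbb E_T\|X_1\|^2<\infty$. Then $\log p_\beta\in L^1(T)$ by (6), so
$$\begin{aligned}\mathrm{KL}(T\|W^\epsilon)&=\mathrm{KL}(T\|G)+\mathbb E_T\log p_\beta\\&=\mathrm{KL}(T\|G)+J(\beta)+\int\beta\,d\pi_1^T-\int\beta\,d\mathbb P_1,\end{aligned}$$
where both sides may be $+\infty$. For $T=T_f$, (F1) turns this into $\mathcal L(\beta,T_f)=J(\beta)+\mathrm{KL}(T_f\|G)$. Taking $T_f=T^\beta$ and using Lemma B.1 gives $G=T^\beta$. This proves (9) and (10). Since $p_\beta$ depends only on the endpoints, it is also the density of $\pi^{T^\beta}$ with respect to $\pi^{W^\epsilon}$. The same computation then gives (11). ∎

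*Proof of Corollary 4.2.* By Lemma B.1 and Theorem 4.1, $T^{\beta^*}=T_{f^*}\in\mathcal F(\mathbb P_0,\mathbb P_1)$. For $\beta=\beta^*$, the right sides of (10) and (11) are therefore minimized exactly at $T_{f^*}$ and $\pi^{T_{f^*}}$. ∎

### B.4 Proof of the error bound

*Proof of Theorem 4.3.* Choose $\beta_n$ with $J_n=J(\beta_n)\to\mathcal L^*$, and put $p_n=p_{\beta_n}$. In this proof, $\mathbb E$ denotes expectation under $W^\epsilon$.

For $a\in L^1(\mathbb P_0)$ and $\beta\in\mathcal C_{b,2}$, Jensen's inequality and $J(\beta)\le\mathcal L^*$ give
$$\mathbb E\,e^{a(X_0)+\beta(X_1)}=\int e^{a+V_\beta(\cdot,0)}d\mathbb P_0\ge\exp\Big(\int a\,d\mathbb P_0+\int\beta\,d\mathbb P_1-\mathcal L^*\Big).\tag{12}$$
Parts 1–3 each apply this inequality once.

**Part 1 (Convergence).** Applied to $\sqrt{p_np_m}$, inequality (12) yields
$$\mathbb E(\sqrt{p_n}-\sqrt{p_m})^2\le2-2e^{(J_n+J_m)/2-\mathcal L^*}\longrightarrow0.$$
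So $\sqrt{p_n}$ converges in $L^2$, and $p_n$ converges in $L^1$ to a probability density $p$. The process $T^*=pW^\epsilon$ is the total variation limit of $T^{\beta_n}$. In particular, it starts at $\mathbb P_0$.

**Part 2 (Feasibility).** Let $\varphi$ be bounded and continuous. Apply (12) to $p_ne^{s\varphi(X_1)}$ and let $n\to\infty$:
$$\int e^{s\varphi}d\pi_1^{T^*}\ge\exp\Big(s\int\varphi\,d\mathbb P_1\Big)\qquad\text{for all }s\in\mathbb R.$$
The two sides agree at $s=0$, so their derivatives agree there. Thus $\pi_1^{T^*}=\mathbb P_1$.

**Part 3 (Optimality).** For $0<\lambda<1$, inequality (12) gives $\mathbb E\,p_n^{1-\lambda}\ge e^{(1-\lambda)J_n-\mathcal L^*}$. Since $\mathbb E|p_n^{1-\lambda}-p^{1-\lambda}|\le(\mathbb E|p_n-p|)^{1-\lambda}$, we obtain $\mathbb E\,p^{1-\lambda}\ge e^{-\lambda\mathcal L^*}\ge1-\lambda\mathcal L^*$. Hence
$$\mathbb E\,\frac{p-p^{1-\lambda}}\lambda\le\mathcal L^*.$$
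As $\lambda\downarrow0$, these integrable functions increase to $p\log p$, by convexity of $\lambda\mapsto p^{1-\lambda}$. So $\mathrm{KL}(T^*\|W^\epsilon)\le\mathcal L^*$.

By (10), every $T\in\mathcal F(\mathbb P_0,\mathbb P_1)$ satisfies $\mathrm{KL}(T\|W^\epsilon)\ge\mathcal L^*$. Therefore $T^*$ solves (2) with value $\mathcal L^*$, and (10) becomes
$$\mathrm{KL}(T^*\|T^\beta)=\mathcal L^*-J(\beta).\tag{13}$$
Any solution of (2) satisfies the same identity. By (F3) it is then the limit of $T^{\beta_n}$, so it equals $T^*$.

**Part 4 (The limit is a diffusion).** By (F2) with reference $W^\epsilon$, the process $T^*$ has an adapted drift $b\in L^2(T^*\otimes dt)$. Apply (F2) again with reference $T^{\beta_n}$. Uniqueness of the semimartingale decomposition and (13) give
$$\frac1{2\epsilon}\,\mathbb E_{T^*}\int_0^1\|b_t-f_{\beta_n}(X_t,t)\|^2dt\le\mathcal L^*-J_n\longrightarrow0.$$
Pass to a subsequence converging $T^*\otimes dt$-almost everywhere. Set $f^*(x,t)=\lim_nf_{\beta_n}(x,t)$ where the limit exists, and $f^*(x,t)=0$ elsewhere. Then $b_t=f^*(X_t,t)$ almost everywhere, so $T^*=T_{f^*}\in\mathcal D(\mathbb P_0,\mathbb P_1)$. By (F1) and Part 3, it is the unique solution of (4), and its energy is $\mathcal L^*$.

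**Part 5 (The bound).** By (9) and (13), $\epsilon_1=\mathrm{KL}(T_{\hat f}\|T^{\hat\beta})$ and $\epsilon_2=\mathrm{KL}(T_{f^*}\|T^{\hat\beta})$. The triangle inequality and (F3) give
$$\rho_{\rm TV}(T_{\hat f},T_{f^*})\le\sqrt{\epsilon_1/2}+\sqrt{\epsilon_2/2}\le\sqrt{\epsilon_1+\epsilon_2}.$$
Passing to the laws of the endpoints cannot increase total variation, which gives the bound for the plans. ∎
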